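# THE EXACT ERROR OF ℓ_p MINIMIZATION, AND THE BEST p, UNDER STRONG GAUSSIAN UNDERSAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We compute the limiting reconstruction error of the global minimizer of noise-constrained $\ell_p$ minimization, $0<p\le1$. The $M\times N$ matrix is Gaussian and independent of the signal and the noise, and both $N/M$ and $M/\log(N/M)$ tend to infinity. The formula covers every signal whose rescaled best $S$-term approximation errors converge, at all but countably many $p$. The error consists of a thresholding loss, which is nondecreasing in $p$, and the energy of spurious entries. When the tolerance equals the noise level, these entries multiply the squared error by exactly $2-p$. We deduce that for signals that are not asymptotically sparse, at almost every noise level where $\ell_1$ minimization beats the zero estimate, an intermediate $p$ beats both $p=1$ and $p\to0$. Saab, Chartrand and Yılmaz observed this effect numerically. For noiseless power-law signals the error is explicit, and the best $p$ decreases from $1$ to $0$ as the decay steepens.

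***Index Terms*—** Compressed sensing, nonconvex optimization, compressible signals, exact asymptotics

## 1. INTRODUCTION

Suppose that $x\in\mathbb R^N$ is observed through $b=Ax+e$, where $A$ has $M<N$ rows and $e$ is noise. If $x$ is well approximated by the vector $x_S$ of its $S$ largest entries, it can be estimated by solving

$$P_p^\epsilon:\quad \min_z\|z\|_p^p\quad\text{subject to}\quad\|b-Az\|_2\le\epsilon. \tag{1}$$

Candès, Romberg and Tao [2] proved stability for $p=1$. Chartrand [3] showed that exact recovery needs weaker isometry conditions when $p<1$. The following result combines the two. Here $\delta_S$ denotes the restricted isometry constants of $A$.

**Theorem 1** [1]. *Let $0<p\le1$, $k>1$ and $kS\in\mathbb Z$. If $\delta_{kS}+k^{2/p-1}\delta_{(k+1)S}<k^{2/p-1}-1$ and $\|e\|_2\le\epsilon$, then a solution $x^*$ of (1) satisfies*
$$\|x^*-x\|_2^p\le C_1\epsilon^p+C_2\,S^{p/2-1}\|x-x_S\|_p^p,$$
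*with constants depending on $p$, $k$ and the two isometry constants.*

Upper bounds of this kind do not say which $p$ gives the smallest error, and the experiments in [1] suggest that the answer is not simply the smallest one. For a very sparse signal the observed error grew with $p$. For a compressible signal it was smallest near $p=1/2$. Explaining this requires the error itself, including its constant.

For Gaussian matrices, Saab and Yılmaz [4] proved instance optimality in probability, extending work of Wojtaszczyk [5]. This again bounds the error up to a constant factor. Exact errors are known for convex decoders [6, 7], including $\ell_1$ decoding of compressible signals [8], but the proofs use convexity. For $p<1$ there are rigorous estimates of exact-recovery thresholds [9, 10]. The error formulas for global minimizers that we know of rest on the replica method [11, 12].

We prove an exact formula in the strongly undersampled regime and use it to compare exponents. Section 2 states the results, Section 3 proves them, and Section 4 evaluates an example.

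## 2. THE ERROR OF THE GLOBAL MINIMIZER

Let $A$ have independent $N(0,1/M)$ entries. We consider a sequence of problems in which

$$L=\log(N/M)\to\infty,\qquad n=\frac{M}{2L}\to\infty. \tag{2}$$

No rates are required. The exponent $p\in(0,1]$ is fixed. The vectors $x$ and $e$ are deterministic, $\|e\|_2\to\sigma<\infty$, and the tolerance in (1) has a finite limit, also written $\epsilon$.

Our only assumption on the signal is that $\|x-x_{\lfloor tn\rfloor}\|_2$ has a finite limit for each $t>0$. The squared limit is convex and nonincreasing in $t$, so we can write

$$\|x-x_{\lfloor tn\rfloor}\|_2^2\to\nu^2+\int_t^\infty f(u)^2\,du \tag{3}$$

with $f\ge0$ nonincreasing. Convergence of convex functions implies convergence of their slopes, so the ordered entries satisfy $\sqrt n\,|x|_{(\lceil tn\rceil)}\to f(t)$ for almost every $t$. Thus $f$ describes the large entries, and $\nu^2$ is the energy spread over much smaller ones. We call the signal *non-sparse* if the limit in (3) is positive for all $t$. Assumptions (2) and (3) are in force throughout.

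Put
$$\theta=\frac{2(1-p)}{2-p},\qquad \Lambda=\frac{2-p}{p}\,\theta^{p-1},$$
with $\Lambda=1$ when $p=1$. Define $\beta_p(u)=u$ for $0\le u\le1$. For $u>1$ define

$$\beta_p(u)=v^{p-1}/\Lambda,\quad\text{where } v>\theta \text{ solves } v+v^{p-1}/\Lambda=u. \tag{4}$$

This is the amount that $\ell_p$ thresholding at level $1$ removes from $u$. In particular $\beta_1(u)=\min(u,1)$. Finally, let

$$D_p(\tau)=\nu^2+\tau^2\int_0^\infty\beta_p\big(f(t)/\tau\big)^2dt,\qquad 
\Phi_p(\tau)=\int_1^\tau u^{p-3}\big(u^2-\sigma^2-D_p(u)\big)\,du. \tag{5}$$

We define $\Phi_p(0)\in(-\infty,\infty]$ as a limit. Since $D_p(\tau)=o(\tau^2)$ at infinity, $\Phi_p$ attains its minimum on $[0,\infty)$. Let $\tau_p$ be a minimizer. Necessarily $\tau_p\ge\sigma$. We call $p$ *regular* if the minimizer is unique.

**Theorem 2 (Exact Error).** *Let $p$ be regular. The following hold in probability, uniformly over the global minimizers $x^*$ of (1).*

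*(a) If $0\le\epsilon\le\tau_p$, then*
$$\|x^*-x\|_2^2\;\to\;(\tau_p^2-\sigma^2)+(1-p)(\tau_p^2-\epsilon^2). \tag{6}$$

*(b) If $\epsilon>\tau_p$, then $\|x^*-x\|_2^2\ge\tau_p^2-\sigma^2-o(1)$.*

*Moreover, let $p<1$, $0<\epsilon\le\tau_p$ and $\mu=p\Lambda\epsilon^{p-1}n^{1-p/2}$. Then the global minimizers of $\|z\|_p^p+\mu\|b-Az\|_2$ also satisfy (6), and their residual norms tend to $\epsilon$.*

The tolerance $\epsilon=\tau_p$ is therefore optimal, with squared error $\tau_p^2-\sigma^2$. With this tuning, lowering $p$ never hurts.

**Theorem 3 (Monotonicity).** *If $0<p<p'\le1$, then $\tau_p\le\tau_{p'}$ for any choice of minimizers. Consequently all but countably many $p$ are regular. If $\sigma>0$, then $p=1$ is regular.*

The value $\tau_p$ depends on the unknown signal. The usual choice is instead $\epsilon=\sigma$, for which (6) becomes

$$\mathcal E(p)=(2-p)(\tau_p^2-\sigma^2). \tag{7}$$

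The two factors move in opposite directions.

**Theorem 4 (An Intermediate Exponent Is Best).** *Fix $f$ and $\nu$.*

*(a) Suppose that $\sigma>0$ and that $\ell_1$ minimization beats the zero estimate, in the sense that $\mathcal E(1)<\nu^2+\int_0^\infty f^2$. Then $\mathcal E(p)\to\mathcal E(1)$ as $p\to1$, and for some $c>0$ and all $p<1$ close to $1$,*
$$\mathcal E(p)\le\mathcal E(1)-c\,(1-p)\log\frac1{1-p}.$$

*(b) Suppose that the signal is non-sparse. For almost every $\sigma>0$ there is a number $\mathcal E(0)>0$ such that*
$$\mathcal E(p)=(1-p/2)\,\mathcal E(0)+O(p^2)\qquad(p\to0).$$

*When both parts apply, some regular $p\in(0,1)$ has a smaller value of $\mathcal E$ than every exponent sufficiently close to $0$ or to $1$, including $1$ itself.*

For the standard model of a compressible signal the answer is explicit.

**Theorem 5 (Power Laws).** *Let $|x|_{(i)}=i^{-s}$ with $s>1/2$, and let $e=0$ and $\epsilon=0$. For every $p\in(0,1]$, in probability,*
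$$n^{2s-1}\|x^*-x\|_2^2\to\mathcal E_s(p)=(2-p)\left(\frac1{2s-1}+\int_0^1\beta_p(t^{-s})^2dt\right)^{2s}. \tag{8}$$
*The function $\mathcal E_s$ attains its minimum, and every minimizer $p^*(s)$ lies in $(0,1)$. Any choice of $p^*(s)$ is strictly decreasing in $s$. It tends to $1$ as $s\to1/2$ and to $0$ as $s\to\infty$.*

### Remarks

The first term of (6) is the loss on the signal. The second is the energy of spurious entries, which the decoder uses to reduce the residual from $\tau_p$ to $\epsilon$. For $p=1$ such entries carry no energy in the limit.

Theorem 3 gives $\mathcal E(p)\le(2-p)\mathcal E(1)$. So even without tuning, the limiting squared error is at most twice that of $\ell_1$ minimization.

The experiments in [1] approached (1) by adjusting $\mu$ in the penalized problem. For a nonconvex objective this need not reach the constrained solution. Theorem 2 shows that here the two problems have the same limiting error. All our statements concern global minimizers, and we make no claim that a local algorithm finds them.

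## 3. PROOFS

Write $\|\cdot\|$ for the Euclidean norm, and set
$$Q(w)=n^{p/2-1}\|w\|_p^p.$$
"With high probability" means with probability tending to one. Constants may depend on $p$.

We first find the least value of $Q$ needed to fit a vector independent of the matrix, and the energy of any near-optimal fit. This reduces (1) to a deterministic problem, which we then solve.

### 3.1. Fitting an independent vector

Let $G$ be $M\times N'$, with $N/2\le N'\le N$ and independent $N(0,1/M)$ entries. Given $w$ and an integer $m$, split $w$ into blocks $w_1,\dots,w_J$ of $m$ entries in order of decreasing magnitude, the last possibly shorter. As in [1, 2],

$$\|w_j\|^p\le m^{p/2-1}\|w_{j-1}\|_p^p\qquad(j\ge2). \tag{9}$$

For $m$ a small constant multiple of $n$, the matrix $G$ has $\delta_m\le1/2$ with high probability [13, Ch. 9]. Then $\|w_1\|\le\sqrt2\|Gw\|+\sqrt3\sum_{j\ge2}\|w_j\|$, and (9) gives

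$$\|w\|\le C\big(\|Gw\|+Q(w)^{1/p}\big)\quad\text{for all }w. \tag{10}$$

**Lemma 1.** *Let $V\subset\mathbb R^M$ be a subspace of dimension $o(M)$, independent of $G$. On events of probability tending to one, the following holds along any sequence of pairs $y\in V$, $w\in\mathbb R^{N'}$ for which $\|y\|$, $\|w\|$ and $Q(w)$ are bounded. Put*
$$\rho=\|y-Gw\|,\qquad \Delta=Q(w)-\Lambda(\|y\|^p-\rho^p).$$
*Then $\Delta\ge-o(1)$. If $\Delta\to0$, then $\|w\|^2=(1-p)(\|y\|^2-\rho^2)+o(1)$.*

The proof takes a union bound over every initial segment of the ordered entries of $w$. This device is familiar from Derrida's generalized random energy model [14].

**Proof.** By homogeneity we may assume that the three bounds equal $1$. Choose an integer $m\ge\sqrt n$ such that $\delta=m/n\to0$, slowly enough that
$$\log(1/\delta)=o(L),\qquad \dim V\cdot\log(3/\delta)=o(\delta M).$$
Then $\delta M=2mL$, $\log(eN/m)=(1+o(1))L$ and $\log N=o(mL)$. With high probability, $\|G\omega\|=1+o(1)$ uniformly over $m$-sparse unit vectors $\omega$.

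*Step 1: a bound for all initial segments.* A *chain* of length $j$ consists of:

- a point $y_0$ of a fixed $\delta$-net of the unit ball of $V$;
- disjoint index sets $I_1,\dots,I_j$ of size at most $m$;
- for each $i$, a point $\omega_i$ of a fixed $\delta$-net of the unit sphere of $\mathbb R^{I_i}$, and a number $a_i\in\{0,1/N,\dots,1\}$.

There are at most $\exp((1+o(1))jmL)$ chains of length $j$, uniformly in $j$. Put
$$y_i=y_{i-1}-a_iG\omega_i,\qquad \gamma_i=\big\langle G\omega_i,\;y_{i-1}/\|y_{i-1}\|\big\rangle,$$
using a fixed unit vector if $y_{i-1}=0$.

For a given chain the $\gamma_i$ are independent $N(0,1/M)$ variables, because the index sets are disjoint. The Chernoff bound gives
$$\Pr\Big(M\sum_{i\le j}\gamma_i^2\ge X\Big)\le m^{j/2}e^{-(1-1/m)X/2}.$$
Take $X=2(1+\kappa)jmL$ with $\kappa\to0$ slowly, and sum over chains and over $j$. With high probability, every chain satisfies

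$$\sum_{i\le j}\gamma_i^2\le(1+o(1))\,j\delta\quad\text{for all }j. \tag{11}$$

The rest of the proof is deterministic.

*Step 2: the chain of $(y,w)$.* Approximate $y$ by $y_0$ and the direction of $w_j$ by $\omega_j$. Round $\|w_j\|$ down to $a_j$, and put $\alpha_j=a_j/\sqrt\delta$. These numbers are nonincreasing. Using (9), we have

$$\delta\sum\alpha_j^2=\|w\|^2+o(1),\qquad \delta\sum\alpha_j^p\le Q(w)+\delta^{1-p/2}. \tag{12}$$

Since $\alpha\le\alpha^p+\alpha^2$, also $\delta\sum\alpha_j\le3$. The same bounds hold before rounding, so $\sum\|w_j\|\le3/\sqrt\delta$. Therefore
$$\|y_J-(y-Gw)\|\le\delta+2\sum_j\big(\delta\|w_j\|+1/N\big)=o(1).$$

Fix $\eta\in(0,1]$ and define
$$R_j=\sqrt{\|y_j\|^2+\eta^2},\qquad v_j=\frac{\gamma_j\|y_{j-1}\|}{\sqrt\delta\,R_{j-1}},\qquad \xi_j=\frac{\alpha_j}{R_{j-1}}.$$
Then

$$R_{j-1}^2-R_j^2=\delta\big(2\alpha_jv_jR_{j-1}-(1+o(1))\alpha_j^2\big). \tag{13}$$

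By (11) and summation by parts, every nonincreasing sequence $c_j\ge0$ satisfies

$$\sum c_jv_j^2\le(1+o(1))\sum c_j. \tag{14}$$

In particular $\delta\sum\alpha_j|v_j|\le4$. Summing (13) now shows that all $R_j$ are bounded by an absolute constant, and that $\sum|R_{j-1}^2-R_j^2|=O(1)$.

*Step 3: the lower bound.* Let $j_0=\lceil\delta^{-1/2}\rceil$ and $W=\delta\sum_{j\le j_0}\alpha_j^2$. Cauchy–Schwarz and (11) give $\delta\sum_{j\le j_0}\alpha_j|v_j|=O(\delta^{1/4})$. Hence

$$R_{j_0}^2=R_0^2+W+o(1). \tag{15}$$

For $j>j_0$ we have $|R_j-R_{j-1}|\le2a_j\le2j_0^{-1/2}\to0$, while $R_j\ge\eta$. We may therefore linearize each increment of $R^p$ and use (13):

$$\Lambda(R_{j_0}^p-R_J^p)=\delta\sum_{j>j_0}\alpha_j^p\,\frac{\Lambda p}{2}\,\xi_j^{1-p}(2v_j-\xi_j)+o(1). \tag{16}$$

On the other hand, (12) and (14) give

$$Q(w)\ge\delta\sum_{j>j_0}\alpha_j^p\Big(\frac p2+\big(1-\frac p2\big)v_j^2\Big)-o(1). \tag{17}$$

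The summands of (17) and (16) differ by $\alpha_j^p\,h(\xi_j,v_j)$, where
$$h(\xi,v)=\frac p2+\Big(1-\frac p2\Big)v^2-\frac{\Lambda p}2\,\xi^{1-p}(2v-\xi).$$
If $p=1$, then $h=((v-1)^2+\xi)/2$. If $p<1$ and $q=\xi/\theta$, then
$$h=\Big(1-\frac p2\Big)(v-q^{1-p})^2+\Big[\frac p2+(1-p)q^{2-p}-\Big(1-\frac p2\Big)q^{2-2p}\Big].$$
By the weighted arithmetic–geometric mean inequality, the bracket is nonnegative and vanishes only at $q=1$. In both cases $h\ge0$ on $[0,\infty)\times\mathbb R$, and its only zero is $(\theta,1)$. Outside a compact set, $h\ge c(v^2+\xi^{2-p})$.

Subtract (16) from (17). Use (15), together with $R_0\ge\|y\|-o(1)$ and $R_J^p\le\rho^p+\eta^p+o(1)$. For some $c>0$ independent of $\eta$, we obtain

$$cW+\delta\sum_{j>j_0}\alpha_j^p\,h(\xi_j,v_j)\le\Delta+\Lambda\eta^p+o(1). \tag{18}$$

Since $\eta$ is arbitrary, $\Delta\ge-o(1)$.

*Step 4: the energy.* By (12), (13) and (15),
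$$\|w\|^2-(1-p)(\|y\|^2-\rho^2)=(2-p)W+\delta\sum_{j>j_0}\alpha_j^pR_{j-1}^{2-p}\,g(\xi_j,v_j)+o(1),$$
where $g(\xi,v)=\xi^{1-p}\big((2-p)\xi-2(1-p)v\big)$.

The function $g$ is continuous, vanishes at $(\theta,1)$, and is $O(1+v^2+\xi^{2-p})$. Hence for each $\kappa>0$ there is $C_\kappa$ with $|g|\le\kappa+C_\kappa h$. If $\Delta\to0$, then (12) and (18) bound the absolute value of the last display by $C\kappa+C'_\kappa\eta^p+o(1)$. Let $\eta\to0$ and then $\kappa\to0$. ∎

The lower bound is attained by a damped form of matching pursuit [15]. Drawing each column from a fresh group follows the encoder of [16]. Part (b) below is the $\ell_p$ quotient property of [4], for which we include a short derivation.

**Lemma 2.** *(a) Let $y$ be bounded and independent of $G$, and fix $\epsilon\ge0$ and $\eta>0$. With high probability there is $w$ with*
$$\|y-Gw\|\le\epsilon+\eta,\qquad Q(w)\le\Lambda(\|y\|^p-\epsilon^p)_++\eta,\qquad\|w\|_1=O(\sqrt n).$$

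*(b) With high probability, every $y\in\mathbb R^M$ equals $Au$ for some $u$ with $Q(u)\le C\|y\|^p$.*

**Proof.** (a) Fix a small $\kappa>0$. Let $\vartheta=\theta$ if $p<1$ and $\vartheta=\kappa$ if $p=1$. With high probability all columns have squared norm at most $1+\kappa$.

Form $M$ disjoint groups of $\lfloor N'/M\rfloor$ columns and inspect them in turn, starting with residual $y$. Suppose the current residual has norm $\rho>\epsilon+\eta$. Look in the next group for a column whose inner product with the residual is at least
$$(1-\kappa)\rho\sqrt{2L/M}=(1-\kappa)\rho/\sqrt n.$$
Given the past, one exists with probability $1-o(1)$. If it exists, give it the coefficient $\vartheta\rho/\sqrt n$.

Such a step multiplies $\rho^2$ by at most $1-\lambda/n$, where $\lambda=2\vartheta(1-\kappa)-\vartheta^2(1+\kappa)>0$. Thus $\rho^p$ falls by at least $p\lambda\rho^p/(2n)$, while $Q$ rises by $\vartheta^p\rho^p/n$. The ratio of rise to fall is at most $2\vartheta^p/(p\lambda)$, which tends to $\Lambda$ as $\kappa\to0$.

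Only $O(n)=o(M)$ steps are needed, so with high probability the groups suffice. Each coefficient is $O(n^{-1/2})$. This bounds $\|w\|_1$ and shows that the last step leaves $\rho\ge\epsilon$. Summing over the steps proves (a).

(b) We use the $\ell_1$ quotient property [13, Theorem 11.19]. For $N\ge2M$, with probability at least $1-e^{-M/100}$, each $y$ equals $Au$ for some $u$ with $\|u\|_1\le C\sqrt{M/\log(eN/M)}\,\|y\|$. Since $\|y\|^2=\langle y,Au\rangle$, some column has inner product at least $c\|y\|/\sqrt n$ with $y$ in absolute value.

Subtract this column with a coefficient $\pm c'\|y\|/\sqrt n$, where $c'$ is small. This multiplies $\|y\|$ by at most $1-c''/n$ and adds $O(\|y\|^p/n)$ to $Q$. Repeat and sum the geometric series. ∎

### 3.2. The deterministic problem

Let $T$ index the $\lfloor Kn\rfloor$ largest entries of $x$, where $K\to\infty$ slowly. By (3) we can arrange that

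$$|T|=o(M),\qquad\|x_{T^c}\|\to\nu,\qquad\sqrt n\,\|x_{T^c}\|_\infty\to0. \tag{19}$$

Define
$$r(z)=\sqrt{\|x-z\|^2+\|e\|^2},\qquad F(z)=Q(z)+\Lambda r(z)^p,\qquad F_*=\min_{z\in\mathbb R^N}F(z).$$

**Lemma 3.** *Let $p$ be regular.*

*(a) For each $c>0$, we have $Q(z)\ge F_*-c\,r(z)^p-O(1)$ uniformly in $z$.*

*(b) If $F(z)\le F_*+o(1)$, then $r(z)\to\tau_p$.*

*(c) Some $z^\circ$ supported on $T$ has $F(z^\circ)\le F_*+o(1)$.*

**Proof.** For $\tau>0$ let
$$\Psi(\tau)=\min_z\Big\{Q(z)+\Lambda\Big(1-\frac p2\Big)\tau^p+\frac{\Lambda p}2\tau^{p-2}r(z)^2\Big\}.$$
By concavity of $t\mapsto t^{p/2}$, the expression in braces is at least $F(z)$.

The minimization separates over coordinates. With $u=\sqrt n|x_i|/\tau$, it amounts to minimizing $v^p+\frac{\Lambda p}2(u-v)^2$ over $v\ge0$. Since
$$\sup_{v>0}\ \frac{\Lambda p}{2}\,v^{1-p}(2u-v)=u^{2-p},$$
the value $v=0$ is optimal exactly when $u\le1$. For $u>1$ the minimizer is the larger stationary point, which is the $v$ of (4). So a minimizer $z^\tau$ is given by
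$$|x_i-z_i^\tau|=\frac{\tau}{\sqrt n}\,\beta_p\big(\sqrt n|x_i|/\tau\big).$$
For fixed $\tau$ it is supported on the $O(n)$ largest entries of $x$, and hence on $T$.

If $\{f=\tau\}$ has measure zero, then $r(z^\tau)^2\to\sigma^2+D_p(\tau)$. To see this, choose $t$ so large that all entries after the first $tn$ are below the threshold. Apply bounded convergence to the first $tn$ entries and (3) to the others.

The function $\Psi$ is locally Lipschitz. Almost everywhere its derivative is $c_p\tau^{p-3}(\tau^2-r(z^\tau)^2)$, where $c_p=\Lambda p(1-p/2)$. Also $r(z^\tau)$ is uniformly bounded for bounded $\tau$. Consequently

$$F_*\le F(z^\tau)\le\Psi(\tau),\qquad\Psi(\tau)-\Psi(1)\to c_p\Phi_p(\tau). \tag{20}$$

For (a), note that $F_*\le Q(z^1)+O(1)$. On the $\lfloor tn\rfloor$ largest coordinates, use $|z_i^1|^p-|z_i|^p\le|x_i-z_i|^p$ and Hölder's inequality. The other coordinates contribute at most $\|x-x_{\lfloor tn\rfloor}\|^2$ to $Q(z^1)$. Thus $Q(z^1)-Q(z)\le t^{1-p/2}r(z)^p+O(1)$, and we take $t$ small.

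For (b), part (a) shows that $r(z)$ is bounded. Pass to a subsequence with $r(z)\to r$. For fixed $\tau>r$, eventually
$$\Psi(\tau)\le Q(z)+\Lambda\tau^p=F(z)+\Lambda(\tau^p-r(z)^p).$$
Using (20) and letting $\tau\downarrow r$, we get
$$c_p\Phi_p(r)\le\liminf(F_*-\Psi(1))\le\limsup(F_*-\Psi(1))\le c_p\min\Phi_p.$$
Hence $r=\tau_p$, and $F_*-\Psi(1)\to c_p\Phi_p(\tau_p)$.

For (c), take $z^\circ=z^{\tau_p}$ if $\tau_p>0$. If $\tau_p=0$, take $z^\tau$ with $\tau\to0$ slowly. ∎

### 3.3. Proof of Theorem 2

*Decoupling.* If $\nu=0$, put $G=A_{T^c}$ and $\tilde x=x_T$. If $\nu>0$, put $\tilde x=x$, $\zeta=x_{T^c}/\|x_{T^c}\|$ and
$$G=A_{T^c}(I-\zeta\zeta^{\mathsf T})+g\zeta^{\mathsf T},$$
where $g$ is a new $N(0,I/M)$ vector. In both cases $G$ has independent $N(0,1/M)$ entries and is independent of $A_T$ and $A\tilde x$. Let $V$ be spanned by $e$, $A\tilde x$ and the columns of $A_T$.

For $z$ supported on $T$, put $y(z)=A(\tilde x-z)+e\in V$. The vectors $\tilde x-z$ lie in a fixed subspace of dimension $o(M)$. With high probability $A$ is nearly isometric on that subspace, and its image is nearly orthogonal to $e$. Together with (19), this gives

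$$\|y(z)\|=(1+o(1))\,r(z)+o(1), \tag{21}$$
$$\big\|b-A(z+w)-(y(z)-Gw)\big\|\le o(1)\big(1+\|w\|_1/\sqrt n\big), \tag{22}$$

uniformly over $z$ supported on $T$ and $w$ supported on $T^c$.

*An upper bound on the optimal value.* By Lemma 3 and (21), $\|y(z^\circ)\|\to\tau_p$. Apply Lemma 2(a) to $y(z^\circ)$. By (22), the resulting vector $z^\circ+w$ violates the constraint in (1) by at most $2\eta$. Lemma 2(b) restores feasibility at a cost $O(\eta^p)$. Letting $\eta\to0$ slowly, we find that with high probability

$$Q(x^*)\le F_*-\Lambda\min(\epsilon,\tau_p)^p+o(1). \tag{23}$$

We now argue along any sequence of outcomes in the events above, and any choice of minimizers. Write $x^*=z+w$, with $z$ supported on $T$ and $w$ on $T^c$. Put $r=r(z)$, $y=y(z)$ and $\rho=\|y-Gw\|$.

*Boundedness.* Let $B=\max(1,r,\|w\|,Q(w)^{1/p})$. The inequality $\alpha\le\alpha^p+\alpha^2$ gives $\|w\|_1\le2B\sqrt n$. So $\rho\le\epsilon+o(B)$ by (22).

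Suppose that $B\to\infty$ along a subsequence. Lemma 3(a) and (23) give $Q(w)=o(B^p)$. Lemma 1, applied to $(y/B,w/B)$, then gives $\|y\|=o(B)$. Hence $r=o(B)$ and $\|Gw\|=o(B)$, and (10) gives $\|w\|=o(B)$. This contradicts the definition of $B$, so $B$ is bounded.

By (19) it follows that $\langle w,x\rangle\to0$, and therefore

$$\|x^*-x\|^2=r^2-\sigma^2+\|w\|^2+o(1). \tag{24}$$

*The case $\epsilon\le\tau_p$.* With $\Delta$ as in Lemma 1, inequality (23) reads

$$\big[F(z)-F_*\big]+\Delta+\Lambda\big[\epsilon^p-\rho^p\big]\le o(1). \tag{25}$$

Each of the three terms is at least $-o(1)$, so each tends to zero. Thus $\rho\to\epsilon$. Lemma 3(b) gives $r\to\tau_p$, and Lemma 1 gives $\|w\|^2\to(1-p)(\tau_p^2-\epsilon^2)$. Substituting in (24) proves (6).

*The case $\epsilon>\tau_p$.* Now
$$F_*-\Lambda r^p\le Q(z)\le F_*-\Lambda\tau_p^p+o(1).$$
So $r\ge\tau_p-o(1)$, and (24) proves (b).

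*The penalized problem.* Let $z+w$ be a minimizer. Comparing it with a solution of (1) gives
$$Q(z)+Q(w)+p\Lambda\epsilon^{p-1}\|b-A(z+w)\|\le F_*-\Lambda\epsilon^p+p\Lambda\epsilon^p+o(1).$$
If $B\to\infty$, Lemma 3(a) again yields $Q(w)=o(B^p)$ and $\rho=o(B)$, with the same contradiction. Hence (25) holds with its last bracket replaced by $\epsilon^p+p\epsilon^{p-1}(\rho-\epsilon)-\rho^p$. By strict concavity this is nonnegative and vanishes only at $\rho=\epsilon$. The conclusion follows as before. ∎

### 3.4. Comparing exponents

We need three properties of (4). For $u>1$ and $p<1$ we have $\beta_p(u)=(1-\theta)(\theta/v)^{1-p}$, where $v$ increases with $u$ and $\max(\theta,u-1)\le v\le u$. First, $\beta_p$ decreases on $(1,\infty)$, and there

$$\beta_p(u)\le\frac p{2-p}\le p,\qquad\beta_p(u)\to1\quad(p\to1). \tag{26}$$

Second, put $\ell(p)=(1-p)\log\frac1{1-p}$ and fix $u_0>1$. Since $\theta\le2(1-p)$, for $p$ close to $1$ we have

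$$\beta_p(u)\le1-\ell(p)/2\qquad(u\ge u_0). \tag{27}$$

Third, $\partial_p\log\Lambda=\log\theta-1/p$, so implicit differentiation gives

$$\partial_p\beta_p(u)=\frac{\beta_p(u)\,\big(1/p+\log(v/\theta)\big)}{1-(1-p)\beta_p(u)/v}>0. \tag{28}$$

The denominator is at least $1-p/2$. In particular $D_p$ is nondecreasing in $p$.

**Proof of Theorem 3.** Suppose that $\tau_{p'}<\tau_p$. Put $k=p'-p$ and $H=\Phi_p-\min\Phi_p\ge0$. For $\tau_{p'}<a<\tau_p$, integration by parts gives
$$\Phi_{p'}(\tau_p)-\Phi_{p'}(a)=-a^kH(a)-k\int_a^{\tau_p}u^{k-1}H\,du-\int_a^{\tau_p}u^{p'-3}(D_{p'}-D_p)\,du.$$
As $a\downarrow\tau_{p'}$ the left side has a nonnegative limit. So $H=0$ and $D_{p'}=D_p$ almost everywhere on $(\tau_{p'},\tau_p)$.

By (26) and (28), the second identity forces $f\le\tau_{p'}$ almost everywhere. Then $D_p$ is constant on this interval. But the first identity says that $D_p(u)=u^2-\sigma^2$ almost everywhere there, a contradiction.

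It follows that the open intervals between the smallest and largest minimizers, for different $p$, are disjoint. Only countably many can be nonempty. Finally, if $\sigma>0$, then $(\sigma^2+D_1(\tau))/\tau^2$ is continuous and strictly decreasing, so $\Phi_1$ has a unique minimizer. ∎

**Proof of Theorem 4.** By Theorem 3, all $\tau_p$ lie in $[\sigma,\tau_1]$.

(a) By (26), $\Phi_p\to\Phi_1$ uniformly on this interval. Hence $\tau_p\to\tau_1$ and $\mathcal E(p)\to\mathcal E(1)$.

We have $\mathcal E(1)=D_1(\tau_1)=\nu^2+\int\min(f,\tau_1)^2$. The hypothesis therefore says that $\{f>u_0\tau_1\}$ has positive measure for some $u_0>1$. By (27), for $\tau\in[\sigma,\tau_1]$,
$$D_p(\tau)\le D_1(\tau)-c\,\ell(p)\le\mathcal E(1)-c\,\ell(p).$$
So within this interval $\Phi_p$ is strictly increasing wherever $\tau^2-\sigma^2>\mathcal E(1)-c\,\ell(p)$. This gives $\mathcal E(p)\le(2-p)(\mathcal E(1)-c\,\ell(p))$. The claim follows because $1-p=o(\ell(p))$.

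(b) Restrict $\sigma$ to a compact subinterval of $(0,\infty)$. Then all $\tau_p$ lie in a fixed compact interval $I\subset(0,\infty)$. Let $D_0(\tau)=\nu^2+\int_{\{f\le\tau\}}f^2$, and define $\Phi_0$ by (5). By (26), $0\le D_p-D_0\le Cp^2$ on $I$.

We claim that for almost every $\sigma$ there are $\tau_0\in I$ and $c>0$ such that

$$H(\tau):=\Phi_0(\tau)-\Phi_0(\tau_0)\ge c(\tau-\tau_0)^2\qquad(\tau\in I). \tag{29}$$

Use the variables $q=\tau^{-2}$ and $a=\sigma^2/2$. Up to a constant, $\Phi_0=\phi(q)+aq$, where $\phi$ is continuous and does not depend on $a$. For each real $a$, let $m(a)$ be the minimum over the compact range of $q$, attained at $q(a)$.

The function $q(a)$ is nonincreasing and bounded. So at almost every $a$ it is differentiable, and then $|q(a+t)-q(a)|\le C|t|$ for all $t$. At such an $a$,
$$\phi(q)+aq\ge m(a+t)-tq\ge m(a)+t\,q(a+t)-tq\ge m(a)+t\big(q(a)-q\big)-Ct^2.$$
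Choosing $t=(q(a)-q)/(2C)$ proves (29).

The function $H$ is Lipschitz on $I$ and vanishes at $\tau_0$. For small $p$, integration by parts gives
$$\begin{aligned}\Phi_p(\tau)-\Phi_p(\tau_0)&=\tau^pH(\tau)-p\int_{\tau_0}^\tau u^{p-1}H\,du+O(p^2|\tau-\tau_0|)\\&\ge\frac c2(\tau-\tau_0)^2-Cp^2|\tau-\tau_0|.\end{aligned}$$
Hence $\tau_p=\tau_0+O(p^2)$. The expansion follows with $\mathcal E(0)=2(\tau_0^2-\sigma^2)$.

For a non-sparse signal, $D_p(\tau)\ge D_0(\sigma)>0$ whenever $\tau\ge\sigma$. Thus $\tau_p^2\ge\sigma^2+D_0(\sigma)$, and $\mathcal E(0)>0$.

When both parts apply, an interval of exponents has $\mathcal E(p)<\min(\mathcal E(0),\mathcal E(1))$. It contains a regular exponent. The last assertion follows from continuity at the two endpoints. ∎

**Proof of Theorem 5.** The signal $n^{s-1/2}x$ satisfies (3) with $f(t)=t^{-s}$ and $\nu=0$. Put
$$B(p,s)=\int_0^1\beta_p(t^{-s})^2dt,\qquad d=\frac1{2s-1}+B(p,s).$$
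A change of variables gives $D_p(\tau)=d\,\tau^{2-1/s}$. So every $p$ is regular, with $\tau_p=d^s$, and Theorem 2 gives (8).

By (26), $B$ extends continuously to $p\in[0,1]$, with $B\le p^2$ and $B(1,s)=1$. By (27), $B\le1-c\,\ell(p)$ near $p=1$. Thus $\mathcal E_s$ takes values below its endpoint value near each endpoint, and its minimizers are interior.

Next,
$$\partial_p\log\mathcal E_s(p)=-\frac1{2-p}+\frac2d\int_1^\infty\partial_p\big(\beta_p(u)^2\big)\,u^{-1-1/s}\,du.$$
Differentiation under the integral is justified by (28), which also shows that the integral is positive and strictly increasing in $s$. The number $d$ decreases with $s$, because $\beta_p$ decreases on $(1,\infty)$.

For $s<s'$, the function $\log\mathcal E_{s'}-\log\mathcal E_s$ therefore has a positive derivative. This gives $p^*(s')\le p^*(s)$. Equality is impossible, since each is a critical point of its own function.

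Finally, $\mathcal E_s(p)$ is proportional to $(2-p)\big(1+(2s-1)B\big)^{2s}$. As $s\to1/2$ this tends uniformly to $2-p$, so $p^*(s)\to1$. For $s\ge1$ and $p\ge p_0>0$,
$$(2s-1)B\ge\int_1^\infty\beta_{p_0}(u)^2u^{-2}du>0.$$
As $s\to\infty$ the expression thus tends to infinity uniformly on $[p_0,1]$, while its value at $p=0$ is $2$. Hence $p^*(s)\to0$. ∎

## 4. NUMERICAL VALUES

Take $|x|_{(i)}=1/i$ with no noise. Theorem 5 gives $\mathcal E_1(1)=4$ and $\mathcal E_1(p)\to2$ as $p\to0$. The bound (26) already gives $\mathcal E_1(1/2)\le50/27<2$. So $\ell_{1/2}$ minimization has less than half the limiting squared error of $\ell_1$ minimization.

The table lists the limit of $n\|x^*-x\|_2^2$, with the integral in (8) evaluated by quadrature. These are values of the formula, not simulations.

| $p$ | $\to0$ | 0.2 | 0.4 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|---|
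| $\epsilon=0$ | 2 | 1.82 | 1.68 | 1.64 | 1.64 | 1.69 | 1.86 | 2.30 | 4 |
| best $\epsilon$ | 1 | 1.01 | 1.05 | 1.09 | 1.17 | 1.30 | 1.55 | 2.09 | 4 |

The first row is smallest for $p$ between $0.5$ and $0.6$, close to the value reported in [1]. That experiment used a different compressible signal, a local algorithm and $N/M=4$, so the agreement is only qualitative. The second row shows where the interior optimum comes from. Once the tolerance is large enough to remove the energy of the spurious entries, the error increases with $p$.
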